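# Sampling Theorems of Minimal Density for Polytopes on Unions of Shifted Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^d$ be a polytope, not necessarily convex or connected. We construct finitely many lattices whose densities add up to exactly the volume of $K$ and such that, for almost all shifts, every square integrable function with bandregion $K$ is determined by its samples on the shifted lattices. No smaller total density is possible. The function is recovered by an iteration which converges in $L_2$. If its Fourier transform is bounded, the squared error after $n$ steps, averaged over the shifts, is $O(1/\log n)$. We do not obtain a frame inequality, which is known to be impossible at this density for a triangle. The proof combines three decompositions of the bandregion with total positivity and the bounded flows used in circle squaring.

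*Key words and phrases:* Shannon sampling, multidimensional sampling, nonperiodic sampling, Landau density, polytopes, total positivity.

*AMS Mathematics Subject Classification:* 94A20, 42C30, 52B45.

## 1 Introduction

Suppose the Fourier transform of $f$ vanishes outside a set $K$, its bandregion. If $K$ is a fundamental domain of a lattice, the classical sampling theorem recovers $f$ from one shifted lattice whose density is the volume $|K|$. Periodic sampling [7, 11] uses several cosets of one lattice. It attains the density $|K|$ when the translates of $K$ by a lattice cover space with constant multiplicity [9], and in general only approaches it [10].

Walnut [20], Behmard and Faridani [1], and Behmard, Faridani and Walnut [2] use cosets of different lattices. By applying decompositions $f=f_0+Pf_1$ recursively, the authors of [2] attain the density $|K|$ for bandregions assembled in a compatible way from fundamental domains. Related results, which do not require the sampling set to be a union of lattices, cover convex polytopes all of whose faces are centrally symmetric [3, 16].

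This raises the question which bandregions can be sampled at density exactly $|K|$ on finitely many shifted lattices. In a polygonal fundamental domain, the edges facing any direction have the same total length as the edges facing the opposite direction. Disjoint unions inherit this property, and a triangle does not have it. One might therefore expect a triangle to need oversampling. We show that no polytope does.

By a *polytope* we mean a finite union of bounded convex polytopes with nonempty interior. Let $PW_K$ be the space of continuous $f\in L_2(\mathbb R^d)$ whose Fourier transform vanishes a.e. outside $K$.

**Theorem 1.1** *Let $K\subset\mathbb R^d$ be a polytope. There are lattices $H_1,\dots,H_k$, whose densities add up to $|K|$, with the following properties.*

*(a) For almost all $(x_1,\dots,x_k)$, every $f\in PW_K$ is determined by its samples on $\bigcup_j(x_j+H_j)$. The functions $f_n$ computed from these samples by Algorithm 2.3 converge to $f$ in $L_2$.*

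*(b) If the $x_j$ are independent and uniformly distributed modulo $H_j$, then*
$$\mathbb E\|f-f_n\|_2^2\le C\|\hat f\|_\infty^2/\log n,\qquad f\in PW_K,\ n\ge2,$$
*where $C$ depends only on $K$ and the lattices.*

*Conversely, finitely many shifted lattices whose densities add up to less than $|K|$ never determine all $f\in PW_K$.*

For almost all shifts the cosets are disjoint, so their union has density $|K|$.

The lattice structure is what makes the problem nontrivial, since for $d\ge2$ general uniqueness sets can have arbitrarily small density [18]. Also, the conclusion cannot in general be strengthened to a frame inequality. A frame of exponentials of density $|K|$ yields a Riesz basis of exponentials for $L_2(K)$ [6], and a triangle has no such basis [19, 21].

The idea of the proof is as follows. We cut $K$ into tall columns with slanted tops. For a column we arrange that a function vanishing on the sampling set has the form $Ph$, where the leading terms of $P$ act on $h$ as a filter of our choice. This filter must transfer information from the part of the column above its mean height to the missing part below. No polyhedral dissection matches these parts in general. They can, however, be joined by a bounded flow along the orbits of two translations, as in Laczkovich's circle squaring [13]. The orbits are planar grids, and total positivity converts the flow into injectivity of a filter with finitely many terms.

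Section 2 reduces the theorem to finite systems of linear equations. The decompositions are proved in §3 and the filter is constructed in §4. We finish the proof in §5 and discuss the triangle and the limits of the method in §6.

## 2 Definitions and basic facts

We put $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$. All lattices have full rank. The density of a lattice $H$ equals the covolume $\operatorname{vol}L$ of its reciprocal lattice $L=H^\perp$. For $f\in PW_K$ and $\chi(\eta)=e^{2\pi i\langle x,\eta\rangle}$, Poisson summation gives, locally in $L_2$,
$$\sum_{\eta\in L}\chi(\eta)\hat f(\xi+\eta)=\frac1{\operatorname{vol}L}\sum_{z\in x+H}f(z)e^{-2\pi i\langle z,\xi\rangle}.\tag{1}$$

**Definition 2.1** Let $\mathcal L=(L_1,\dots,L_k)$ be a list of lattices, with repetitions allowed, and let $\operatorname{vol}\mathcal L=\sum_j\operatorname{vol}L_j$.

1. $\mathcal L$ *resolves* a finite set $U\subset\mathbb R^d$ if there are characters $\chi_j:L_j\to\mathbb C\setminus\{0\}$ such that $u=0$ is the only function supported in $U$ with
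$$\sum_{\eta\in L_j}\chi_j(\eta)u(\xi+\eta)=0\quad\text{for all }\xi\text{ and }j.\tag{2}$$
The characters need not have modulus one and may depend on $U$.
2. $\mathcal L$ *resolves* a polytope if it resolves every finite subset of its interior.
3. A polytope $K$ is *exact* if it is resolved by some $\mathcal L$ with $\operatorname{vol}\mathcal L=|K|$.

**Remark 2.2** Exactness is invariant under invertible affine maps. A translate of a resolved set is resolved. So, given a countable group $\Gamma$ and finitely many hyperplanes, we may move $U$ slightly so that $U+\Gamma$ misses the hyperplanes. In each argument below, $\Gamma$ is generated by the translations which occur. Accordingly we disregard points on the boundaries of polytopes.

Let $H_j^\perp=L_j$ and $\varphi_K(x)=\int_Ke^{2\pi i\langle x,\xi\rangle}d\xi$. Define
$$Sf=\sum_j\frac1{\operatorname{vol}L_j}\sum_{z\in x_j+H_j}f(z)\varphi_K(\cdot-z),\qquad c=1+\sum_j\#\big(L_j\cap(K-K)\big).$$
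With $\chi_j(\eta)=e^{2\pi i\langle x_j,\eta\rangle}$, equation (1) shows that
$$\widehat{Sf}(\xi)=\sum_j\sum_{\eta\in L_j}\chi_j(\eta)\hat f(\xi+\eta),\qquad\xi\in K.\tag{3}$$
Thus $0\le S\le c$ on $PW_K$, and $Sf$ depends only on the samples of $f$.

**Algorithm 2.3** Put $f_0=0$ and $f_{n+1}=f_n+c^{-1}(Sf-Sf_n)$.

The next proof uses the determinant argument from Lück's approximation theorem [15].

**Theorem 2.4** *If $\mathcal L$ resolves the polytope $K$, then (a) and (b) of Theorem 1.1 hold for the lattices $H_j$ with $H_j^\perp=L_j$.*

*Proof.* Formula (3) defines a matrix indexed by the points of $K$, which we also call $S$. For a finite $U\subset K$, the principal submatrix $S_U$ is the Gram matrix of the system (2), with one equation for each coset. Its eigenvalues $\lambda$ lie in $[0,c]$.

Since $U$ is resolved, some maximal minor of (2) is a nonzero Laurent polynomial in the values of the $\chi_j$ on bases of the $L_j$. It is therefore nonzero a.e. on the unit torus. Hence $\det S_U$ is a nonzero Laurent polynomial with integer coefficients. Jensen's formula, applied to one variable at a time, gives $\mathbb E\log\det S_U\ge0$. Equivalently,
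$$\mathbb E\sum_\lambda\log(c/\lambda)\le\#U\log c.$$
For $0<s\le1$ and $n\ge2$ we have $(1-s)^n\le(1+2\log(1/s))/\log n$, as one sees by separating the cases $s\le n^{-1/2}$ and $s>n^{-1/2}$. With $C_0=1+2\log c$ it follows that
$$\mathbb E\operatorname{tr}(I-S_U/c)^n\le C_0\,\#U/\log n.\tag{4}$$

Let $p_n(\xi)\ge0$ be the mean of the diagonal entry of $(I-S/c)^n$ at $\xi$. Let $Q$ be a large cube in the free abelian group $\Gamma=\sum_jL_j$, and take $U=K\cap(\zeta+Q)$. If $\gamma\in Q$ is far enough from the boundary of $Q$, depending on $n$, then $(I-S/c)^n$ and $(I-S_U/c)^n$ have the same diagonal entry at $\zeta+\gamma$. The remaining diagonal entries are nonnegative. Integrate (4) over $\zeta\in\mathbb R^d$, divide by $\#Q$ and let $Q$ grow. This gives
$$\int_Kp_n\le C_0|K|/\log n.$$

An off-diagonal entry of $(I-S/c)^n$ is a combination of products $\prod_j\chi_j(\eta_j)$ with $\sum_j\eta_j\ne0$, so it has mean zero. Since $f-f_n=(I-S/c)^nf$,
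$$\mathbb E\|f-f_n\|_2^2\le\mathbb E\langle(I-S/c)^nf,f\rangle=\int_Kp_n|\hat f|^2.$$
This proves (b). The operators $(I-S/c)^n$ converge strongly to the projection onto $\ker S$. By (b), this projection almost surely annihilates a countable dense subset of $PW_K$. Hence it is almost surely zero, which proves (a). ∎

**Proposition 2.5** *If $\operatorname{vol}\mathcal L<|K|$, then for all shifts some nonzero $f\in PW_K$ vanishes on $\bigcup_j(x_j+H_j)$.*

*Proof.* Let $U=(\operatorname{int}K)\cap(\zeta+Q)$ with $Q$ as above. The number of unknowns in (2) has integral $|K|\,\#Q$ over $\zeta$. Let $R_j$ be a bounded fundamental domain of $L_j$ and let $E_j=L_j\cap(R_j-K)$, a finite set. Every coset of $L_j$ meeting $U$ has a point in $R_j\cap(\zeta+Q+E_j)$. So the number of equations has integral at most $\sum_j\operatorname{vol}L_j\cdot\#(Q+E_j)$.

For large $Q$ and some $\zeta$ there are thus more unknowns than equations, and (2) has a solution $u\ne0$. Take $\hat f=\sum_\xi u(\xi)1_{\xi+E}$, with $E$ a small ball about the origin, and apply (1). ∎

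It remains to prove that every polytope is exact.

## 3 Three decompositions

The first decomposition rests on a degeneration familiar from polynomial interpolation [4, 5].

**Theorem 3.1** *Let $\ell_1,\dots,\ell_m$ be distinct affine functions and let $\phi=\max_i\ell_i$. If each of the sets $K_i=K\cap\{\ell_i=\phi\}$ is exact or null, then $K$ is exact. In particular, $K$ is exact if a hyperplane cuts it into two exact parts.*

*Proof.* Let $\mathcal L_i$ resolve $K_i$ with $\operatorname{vol}\mathcal L_i=|K_i|$, and let $U\subset K$ be finite. Choose characters for $\mathcal L_i$ as in Definition 2.1 for the set $U\cap K_i$. Let $J_i$ be the matrix of the resulting system (2) on $\mathbb C^U$.

For real $s$, the equations $J_i(e^{s\ell_i}u)=0$ form the system (2) for $\mathcal L_i$ with other characters. In terms of $v=e^{s\phi}u$ they read $J_i(e^{s(\ell_i-\phi)}v)=0$. As $s\to\infty$ they tend to the equations $J_i(1_{K_i}v)=0$, which together force $v=0$. Full column rank is an open condition, so the combined list resolves $U$. ∎

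**Example 3.2** An interval of length $a$ is resolved by $a\mathbb Z$. Hence every polytope in $\mathbb R$ is exact.

From now on $d=q+1\ge2$. We write $\xi=(t,y)\in\mathbb R\times\mathbb R^q$ and call $t=t(\xi)$ the *height*. A *column* over a polytope $Y\subset\mathbb R^q$ is a polytope of the form
$$K=\{(t,y):y\in Y,\ g_0(y)<t<g_1(y)\},$$
where $g_0\le g_1$ are piecewise affine, possibly with jumps. The second decomposition trims a column.

**Theorem 3.3** *Assume that all polytopes in $\mathbb R^q$ are exact. Let $K$ be a column over $Y$, let $C\subset\mathbb R^q$ be a convex polytope, and let $a>0$ satisfy $a\le g_1-g_0$ on $Y\setminus C$. Obtain $K'$ by replacing $g_1$ with $g_1-a$ on $Y\setminus C$, or by replacing $g_0$ with $g_0+a$ there. If $K'$ is exact, so is $K$.*

*Proof.* By symmetry we treat $g_1$. Write $C=\{\ell_1\le0,\dots,\ell_m\le0\}$ with distinct nonconstant affine $\ell_i$. Put $\phi=\max(0,\ell_1,\dots,\ell_m)$ and $Y_i=Y\cap\{\ell_i=\phi\}$. The $Y_i$ partition $Y\setminus C$.

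Let $\mathcal L_i$ and $\mathcal L'$ be lists showing that $Y_i$ and $K'$ are exact. Add to $\mathcal L'$ the lattice $a\mathbb Z\times L$ for every entry $L$ of every $\mathcal L_i$. The total covolume is $|K'|+a|Y\setminus C|=|K|$.

Suppose this list does not resolve a finite set $U\subset K$, and let $V$ be the projection of $U$ to $\mathbb R^q$. Fix characters for $\mathcal L'$ which work for $U\cap K'$. Fix characters for $\mathcal L_i$ which work for $V\cap Y_i$, and let $J_i$ be the corresponding matrix on $\mathbb C^V$. For all $z,s>0$ there is then a unit vector $u\in\mathbb C^U$ which satisfies the equations of $\mathcal L'$ and
$$J_i\big(e^{s\ell_i}G(t,\cdot)\big)=0\ \text{ for all }i,t,\qquad\text{where }G(t,y)=\sum_{n\in\mathbb Z}z^nu(t+na,y).$$

Fix $z$ and $t$, and put $v=e^{s\phi}G(t,\cdot)$. The maps $J_ie^{s(\ell_i-\phi)}$ tend to the maps $J_i1_{Y_i}$, which are jointly injective on $\mathbb C^{V\setminus C}$. Hence $\|1_{V\setminus C}v\|\le o(1)\|1_Cv\|$ as $s\to\infty$. We have $v=G$ on $C$, and $|G|\le|v|$ everywhere. So a limit point of the vectors $u$ satisfies $G(t,y)=0$ for all $t$ and all $y\notin C$.

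At a point $(t,y)\in U\setminus K'$ only the terms with $n\le0$ occur in $G$, so that $u(t,y)=O(1/z)$. Letting $z\to\infty$, we obtain a unit vector supported in $U\cap K'$ which satisfies the equations of $\mathcal L'$. This is a contradiction. ∎

**Corollary 3.4** *Assume that all polytopes in $\mathbb R^q$ are exact. Let $Y$ be partitioned into finitely many convex polytopes $C_\nu$, and let $g$ be affine. Suppose that for some real $p_\nu,r_\nu$, with $p_\nu\le r_\nu+g$ on $C_\nu$, the column*
$$K^*=\bigcup_\nu\{y\in C_\nu,\ p_\nu<t<r_\nu+g(y)\}$$
*is exact. Then $\{y\in Y,\ 0<t<T+g(y)\}$ is exact for all large $T$.*

*Proof.* Start from $\{y\in Y,\ -T/2<t<T/2+g(y)\}$. For each $\nu$, lower the top outside $C_\nu$ by $r_\nu-\min_{\nu'}r_{\nu'}$. For large $T$ the top now exceeds that of $K^*$ by a positive constant. Remove this constant by taking $C$ disjoint from $Y$. Treat the bottom in the same way. We arrive at $K^*$, and Theorem 3.3 applies to every step. ∎

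The third decomposition uses the successive division by binomials from [1, 2]. Let $w>0$ and let $\mathcal C=\mathbb R\times(\mathbb R^q/w\mathbb Z^q)$. Consider sets $\Omega_0,\Omega_1\subset\mathcal C$ with polyhedral boundaries such that
$$\{t>\rho\}\subset\Omega_0\subset\{t>0\},\qquad\{t<0\}\subset\Omega_1\subset\{t<\rho\}.$$
Put $A=\Omega_0\cap\Omega_1$ and $B=\mathcal C\setminus(\Omega_0\cup\Omega_1)$.

**Theorem 3.5** *Suppose that $|A|=|B|$, $A\subset\{t>3\rho/4\}$ and $B\subset\{t<\rho/4\}$. Suppose there is a finitely supported function $\mu$ on $\mathcal C$ such that*
$$h\text{ finitely supported in }A,\quad\mu*h=0\text{ on }B\quad\Longrightarrow\quad h=0.\tag{5}$$
*Then, for large $T$, every polytope $K\subset\mathbb R^d$ which projects bijectively onto $\Omega_0\cap(\Omega_1+(T,0))$ is exact.*

*Proof.* The indicator function of the image of $K$ is $1_{\Omega_0}+1_{\Omega_1+(T,0)}-1$. Hence $|K|=Tw^q+|A|-|B|=Tw^q$.

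Write $X^\gamma$ for the unit mass at $\gamma$, and write convolution as a product. We may assume that $\mu$ is supported in $B-A$. Then $\mu=\sum_{i=1}^mc_iX^{-\gamma_i}$ with $t(\gamma_i)>\rho/2$. Let $\gamma_0=(T,0)-3\sum_{i\ge1}\gamma_i$, with $T$ so large that $t(\gamma_0)>\rho$. Put
$$P=(X^{\gamma_0}+b_0)\prod_{i=1}^m\big(X^{3\gamma_i}+c_iX^{2\gamma_i}+b_i\big).$$
This is a product of binomials $X^\gamma-z$. Choose $b_0=1$, and then $b_1,b_2,\dots$ successively so large that each cubic has simple nonzero roots and the numbers $|z|^{1/t(\gamma)}$ belonging to different indices $i$ are different.

To each binomial we attach the lattice generated by $\{0\}\times w\mathbb Z^q$ and a lift of $\gamma$. We give it the character which is $1$ on $\{0\}\times w\mathbb Z^q$ and $z$ on $\gamma$. The lattice has covolume $t(\gamma)w^q$, so the total covolume is $Tw^q=|K|$.

Let $u$ be a finitely supported solution of (2) in $K$, regarded as a function on $\mathcal C$. The equations for one binomial are $\sum_nz^nu(\xi+n\gamma)=0$. They say that $u=(X^\gamma-z)u_1$ with $u_1$ finitely supported.

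We claim that $u_1$ satisfies the equations of every other binomial $X^{\gamma'}-z'$. The function $v(\xi)=\sum_nz'^{\,n}u_1(\xi+n\gamma')$ satisfies
$$v(\xi-\gamma)=zv(\xi),\qquad v(\xi-\gamma')=z'v(\xi).$$
If both binomials have the same index, then $\gamma=\gamma'$ and $z\ne z'$, so $v=0$. Otherwise the bounded function $|z'|^{t(\xi)/t(\gamma')}|v(\xi)|$ is multiplied by a positive constant different from $1$ under translation by $\gamma$, and again $v=0$. Dividing repeatedly, we get $u=Ph$ with $h$ finitely supported.

Our choices give
$$P=\prod_ib_i+(\text{terms of height}>\rho),\qquad X^{-(T,0)}P=1+\mu+(\text{terms of height}<-\rho).$$
Since $u$ is supported in $0\le t\le T+\rho$, comparison of the extreme heights shows that $h$ is supported in $0\le t\le\rho$. The first expansion then shows that $h$ is supported in $\Omega_0$. The second shows that $h+\mu*h$ vanishes outside $\Omega_1$.

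For $t\ge\rho/2$ we have $\mu*h=0$. So $h_1=1_{\{t\ge\rho/2\}}h$ is supported in $A$. On $B$ both $h$ and $h+\mu*h$ vanish, and $\mu*h=\mu*h_1$. By (5), $h_1=0$. It follows that $\mu*h=0$ for $t\ge0$, so all of $h$ is supported in $A$. Thus $h=h_1=0$ and $u=0$. ∎

## 4 Construction of the filter

For a polytope $W\subset\mathbb R^d$ let $m_W(\xi)=\#(W\cap(\xi+\mathbb Z^d))$, a function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. If $m_W\le1$ we call $W$ a *window* and identify it with its image in $\mathbb T^d$. Given $\theta=(\theta_1,\theta_2)\in\mathbb T^d\times\mathbb T^d$, put $\tau_i\psi(\xi)=\psi(\xi+\theta_i)$.

The first lemma is of the type introduced by Laczkovich [13]. The dyadic construction of the flow follows Marks and Unger [17].

**Lemma 4.1** *For every polytope $W$ and almost every $\theta$ there are bounded real functions $\psi_1,\psi_2$ such that $m_W-|W|=(\tau_1-1)\psi_1+(\tau_2-1)\psi_2$.*

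*Proof.* By additivity we may take $W=\{\ell_1\ge0,\dots,\ell_p\ge0\}$ to be convex. Let $\beta\ge0$ be smooth, compactly supported and equal to $1$ on $W$. Let $b$ exceed all the $\ell_i$ on the support of $\beta$.

Take trapezoidal functions $0\le\sigma^-\le1_{[0,b]}\le\sigma^+$ with ramps of small width $\epsilon$. Their Fourier transforms are $O(\min(1,|s|^{-1},\epsilon^{-1}s^{-2}))$ and so have $L_1$-norm $O(\log(1/\epsilon))$. Let $F^\pm$ be the periodization of $\beta\prod_i\sigma^\pm\circ\ell_i$. Then
$$F^-\le m_W\le F^+,\qquad\int F^\pm=|W|+O(\epsilon),\qquad\sum_{\nu\in\mathbb Z^d}|\widehat{F^\pm}(\nu)|=O(\log^p(1/\epsilon)).$$
The last estimate holds because $\sum_\nu|\hat\beta(\nu-s)|$ is bounded in $s\in\mathbb R^d$.

Let $F=m_W-|W|$, and let $E_j$ be the average of $\tau_1^{n_1}\tau_2^{n_2}$ over $0\le n_1,n_2<2^j$. The operator $E_j$ multiplies the $\nu$-th Fourier coefficient by $D_j(\langle\nu,\theta_1\rangle)D_j(\langle\nu,\theta_2\rangle)$. Here $D_j$ is a normalized Dirichlet kernel, of $L_1$-norm $O((j+1)2^{-j})$. Taking $\epsilon$ of order $4^{-j}$, we find that $\sup|E_jF|$ is bounded by a function of $\theta$ with integral $O((j+1)^{p+2}4^{-j})$. Hence
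$$\sum_j2^j\sup|E_jF|<\infty\quad\text{for almost every }\theta.$$

For such $\theta$ we have $F=\sum_{j\ge0}(E_j-E_{j+1})F$, and
$$E_j-E_{j+1}=\Big[\tfrac12(1-\tau_1^{2^j})+\tfrac14(1+\tau_1^{2^j})(1-\tau_2^{2^j})\Big]E_j.$$
Since $1-\tau_i^{2^j}$ is $1-\tau_i$ times a sum of $2^j$ translations, the lemma follows. ∎

Let $M\ge1$, and let $\Theta=(2^{ij})$ be the square matrix of order $2M+2$. All its minors are positive [12]. For functions $v_1,v_2:\mathbb T^d\to\mathbb C^M$ and $s:\mathbb T^d\to\mathbb C^2$ define
$$\mathcal D\begin{pmatrix}v_1\\s\\v_2\end{pmatrix}=\Theta\begin{pmatrix}v_1\\s\\v_2\end{pmatrix}-\begin{pmatrix}\tau_2v_2\\0\\\tau_1v_1\end{pmatrix}.$$
We speak of the two *middle* components and the $2M$ *outer* components.

The next lemma uses the positivity of determinants in planar networks [12, 14]. We take two middle components so that inserting or deleting them changes no signs.

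**Lemma 4.2** *Let $W,W'$ be windows with $|W|=|W'|$. For almost every $\theta$, and all $M$ large enough depending on $\theta,W,W'$, the following holds. Let $v_1,s,v_2$ be finitely supported, with $s=0$ outside $W$. Suppose the outer components of $\mathcal D(v_1,s,v_2)$ vanish everywhere and the middle components vanish on $W'$. Then $v_1$, $s$ and $v_2$ are zero.*

*Proof.* For almost every $\theta$, the translations $\theta_1,\theta_2$ generate a free action of $\mathbb Z^2$, and Lemma 4.1 gives bounded $\psi_i$ with
$$\psi_1+2m_W+\psi_2=\tau_2\psi_2+2m_{W'}+\tau_1\psi_1.\tag{6}$$
After adding constants, $0\le\psi_i\le M$ for all large $M$.

Identify an orbit with $\mathbb Z^2$. Attach $v_1(n),\psi_1(n)$ to the edge entering $n$ from the left, and $v_2(n),\psi_2(n)$ to the edge entering from below. Choose a square containing the support of $(v_1,s,v_2)$ on this orbit in its interior. On this square, (6) is a finite network flow problem with integer supplies and capacities. So we may replace the $\psi_i$ there by integers in $[0,M]$ which satisfy (6).

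List the edges entering the square: first those on the left side, from top to bottom, and then those on the lower side, from left to right. Visit the sites row by row from the bottom, moving from left to right. When a site is visited, its horizontal and vertical incoming edges are adjacent in the list, in this order. Replace them by its vertical and horizontal outgoing edges, in this order.

Give each edge in the list $M$ coordinates, and let $u$ be the vector of the values of $v_1,v_2$ on these edges. Along with $u$ we construct a decomposable element $\omega$ of the exterior algebra with the following properties.

(i) All coordinates of $\omega$ in the standard basis are nonnegative.

(ii) Some basis element which uses exactly $\psi$ indices on each edge has a positive coordinate. Here $\psi$ is the integer attached to that edge.

(iii) The vector $u$ lies in the subspace $V$ represented by $\omega$.

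Initially $u=0$, and we take a suitable basis element for $\omega$. A visit to the site $n$ has three steps.

1. Insert two coordinates between the incoming edges, and give $u$ the entries $s(n)$ there. If $n\in W$, multiply $\omega$ by the wedge product of the two new basis vectors. This factor has even degree and adjacent indices, so no signs arise. If $n\notin W$, then $s(n)=0$ and we leave $\omega$ unchanged.

2. Apply $\Theta$ to the resulting block of $2M+2$ consecutive coordinates. All minors of $I\oplus\Theta\oplus I$ are nonnegative, so $\omega$ stays nonnegative. All minors of $\Theta$ are positive, so the indices in the block may be redistributed at will while the coordinate stays positive. By (6) we can place $\tau_2\psi_2(n)$, $2m_{W'}(n)$ and $\tau_1\psi_1(n)$ of them in the three parts of the block.

3. Delete the middle coordinates. If $n\in W'$, keep the terms of $\omega$ containing both middle indices and remove these two factors. If $n\notin W'$, keep the terms containing neither. Again no signs arise, and the result is nonzero by step 2.

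In the first case of step 3, the new $\omega$ represents the subspace of $V$ on which the middle coordinates vanish. By hypothesis $u$ lies in this subspace. In the second case, the new $\omega$ is the image of the old one under the coordinate projection. As it is nonzero, this projection is injective on $V$.

In both cases the new $u$ consists of the values on the new list of edges, because the outer components of $\mathcal D$ vanish. Thus (i)–(iii) persist. Moreover, the new $u$ can vanish only if the old $u$ and $s(n)$ vanish.

At the end the list consists of the edges leaving the square, and $u=0$. Going backwards, all values are zero. ∎

The operator $\mathcal D$ needs $2M$ auxiliary functions on the whole torus. We provide them by letting many such operators borrow from each other.

**Theorem 4.3** *Let $\mathcal W$ be a finite set of pairs $(W,W')$ of windows with $|W|=|W'|$. There is an integer $M\ge1$ with the following property. Let $n>M$. For $i=1,\dots,n$, let $(W_i,W_i')\in\mathcal W$ and let $A_i,B_i\subset\mathbb R\times[0,1]^q$ be polytopes with*
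$$m_{A_i}=M+m_{W_i},\qquad m_{B_i}=M+m_{W_i'}.$$
*Then there are finitely supported functions $\mu_{ii'}:\mathbb R^d\to\mathbb C^{2\times2}$ such that the equations*
$$\sum_{i'}\mu_{ii'}*u_{i'}=0\ \text{ on }B_i,\qquad i=1,\dots,n,$$
*have only the zero solution in finitely supported functions $u_i:A_i\to\mathbb C^2$.*

*Proof.* Choose $\theta$ and $M$ so that Lemma 4.2 applies to all pairs in $\mathcal W$. Indices are reduced modulo $n$ to $\{1,\dots,n\}$. Let $\Pi_ju$ be the periodization of $e^{jt}u$ modulo $\mathbb Z^d$, and let $\epsilon>0$.

Define $I_j:\mathbb T^d\to\mathbb C^{2M+2}$ to have middle components $\epsilon\Pi_ju_j$ and outer components $\Pi_ju_{j+1},\dots,\Pi_ju_{j+M}$. Denote the middle pair of components of $\mathcal DI_j$ by $O_{jj}$, and its outer pairs by $O_{j,j+1},\dots,O_{j,j+M}$. Consider the equations
$$\epsilon e^{-it}O_{ii}+\sum_{j\in\{i-M,\dots,i-1\}}e^{-jt}O_{ji}=0\quad\text{on }B_i.\tag{7}$$
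Here $i$ is an index, so all the exponentials are real.

The coefficient of $u_{i'}(\xi')$ in the equation at $\xi\in B_i$ depends on these two points only through $\xi-\xi'$. It vanishes unless $\xi-\xi'\in\{0,-\theta_1,-\theta_2\}+\mathbb Z^d$. As the polytopes are bounded, (7) has the required form.

Fix finite supports for the $u_i$. We claim that (7) has only the zero solution when $\epsilon$ is small. Otherwise take nonzero solutions along a sequence $\epsilon\to0$.

A coset of $\mathbb Z^d$ meets $A_i$ in $M+1$ points if it belongs to $W_i$, and in $M$ points otherwise. These points have distinct heights. A square matrix $(e^{jt})$ with distinct real $j$ and distinct real $t$ is invertible [12]. Therefore the $I_j$ do not all vanish, and we normalize them to have total $\ell_2$-norm one. Outside $W_i$ the $M$ values $\Pi_ju_i$ with $j\in\{i-M,\dots,i-1\}$ already determine $u_i$. So the middle components of $I_i$ are $O(\epsilon)$ there.

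The functions $O_{ji}$ are uniformly bounded and have fixed finite supports. We apply the same invertibility to (7). On $W_i'$ it gives $O_{ii}=0$ and $O_{ji}=0$. Outside $W_i'$ it gives $O_{ji}=O(\epsilon)$ for $j\ne i$. A limit point of $(I_1,\dots,I_n)$ is therefore nonzero, while each of its members satisfies the hypotheses of Lemma 4.2. This contradiction proves the claim.

For each choice of supports, (7) is a finite matrix whose entries come from one fixed finite set of polynomials in $\epsilon$. There are only countably many such matrices. Each that occurs has full column rank for all but finitely many $\epsilon$. Hence one $\epsilon$ works for all supports. ∎

## 5 The sampling theorem for polytopes

The hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$ cut $\mathbb R^q$ into simplices, called *alcoves*. Each alcove is an integer translate of one of the $q!$ alcoves in the unit cube $\sigma_0=[0,1]^q$. We call the latter its *shape*.

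**Proposition 5.1** *Assume that all polytopes in $\mathbb R^q$ are exact. Let $\Delta\subset\mathbb R^q$ be a simplex and let $g$ be affine. Then $\{y\in\Delta,\ 0<t<T+g(y)\}$ is exact for all large $T$.*

*Proof. Normalization.* Put $b=2q^q$ and $\delta=1/(2b+3)$. By affine changes of $y$ and $t$ we may assume that $\Delta=\{0<y_1<\dots<y_q<1\}$, that $g$ has mean zero on $\sigma_0$, and that $|g|<\delta$ on $\sigma_0$. A dilation of $\mathbb R^d$ does not change the linear part of $g$, and constants can be absorbed in $T$. So it suffices to prove the assertion, with the same $g$, for the base
$$\Delta_N=\{0<y_1<\dots<y_q<N\}$$
and one value of $N$.

*The windows.* To each list $\sigma_1,\dots,\sigma_l$ of shapes, with $0\le l\le b$, we associate
$$W=\bigcup_{j=0}^l\{y\in\sigma_j,\ 2j\delta<t<(2j+1)\delta+g(y)\},\qquad W'=\{y\in\sigma_0,\ g(y)<t<|W|\}.$$
The parts of $W$ are disjoint, and $\delta\le|W|\le1-\delta$. So $W$ and $W'$ are windows of equal volume. There are finitely many such pairs, and we take $M$ from Theorem 4.3. Now choose a multiple $w$ of $4\cdot q!$ with $n=w^q/4>M$, and put $N=qw$.

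*The cells.* The simplex $\Delta_N$ contains the cube $R=\prod_{j=1}^q((j-1)w,jw)$. Partition $\Delta_N$ into cells $C_\nu$, namely the $4n$ unit cubes of $R$ and the alcoves outside $R$.

The alcoves of a given shape in $\Delta_N$ correspond to the integer sequences $0\le k_1\le\dots\le k_q\le N-1$ in which $j$ prescribed inequalities $k_i\le k_{i+1}$ are strict. Here $j\le q-1$ depends on the shape. Their number is
$$\binom{N+q-1-j}{q}.$$
This is even, because the product of $q$ consecutive integers in the numerator contains the factor $N$. The cube $R$ also contains an even number of alcoves of each shape.

So the alcoves outside $R$ fall into pairs of equal shape. There are at most $N^q/2=bn$ pairs. Divide them into $n$ groups of at most $b$ pairs. Let $(W_i,W_i')$ be the windows belonging to the list of shapes of the $i$-th group, with one entry for each pair. Then
$$A_i=\big((-M,0]\times\sigma_0\big)\cup W_i,\qquad B_i=\{y\in\sigma_0,\ g(y)<t<|W_i|+M\}$$
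satisfy the hypotheses of Theorem 4.3, and $|A_i|=|B_i|$.

*Placing the pieces.* Take two copies of each $A_i$ and $B_i$, one for each component in $\mathbb C^2$. Split each copy of $A_i$ into its main part $\{y\in\sigma_0,\ -M<t<\delta+g(y)\}$ and its small parts over alcoves. Call all these parts *sources*, and call the $2n$ copies of the $B_i$ *sinks*.

The number and shapes of these pieces match those of the cells. Translate them horizontally so that exactly one piece lies over each cell. Each piece has vertical extent less than $\lambda=M+2$. Number the sinks by $\beta=0,\dots,2n-1$. Number the sources by $\alpha=0,\dots,m-1$, with the small parts last. Translate the pieces vertically so that
$$\text{sink }\beta\subset\{2\lambda\beta<t<2\lambda\beta+\lambda\},\qquad\text{source }\alpha\subset\{D+4n\lambda\alpha<t<D+4n\lambda\alpha+\lambda\}.$$
Put $\rho=D+4n\lambda m$. For large $D$, the sinks lie below $\rho/4$ and the sources lie above $3\rho/4$.

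Since $g$ is affine, there are constants $p_\nu,r_\nu$ such that the piece over $C_\nu$ is $\{p_\nu<t<r_\nu+g(y)\}$ if it is a source, and $\{r_\nu+g(y)<t<p_\nu\}$ if it is a sink. In the cylinder $\mathcal C$, which has cross-section $R$, define
$$\Omega_0=\bigcup_{C_\nu\subset R}\{y\in C_\nu,\ t>p_\nu\}.$$
Let $\Omega_1$ consist of $\bigcup_{C_\nu\subset R}\{y\in C_\nu,\ t<r_\nu+g(y)\}$ together with the images of the small parts. The small parts lie at separate heights and above all the other pieces. Hence the sets $A$ and $B$ of Theorem 3.5 are the disjoint unions of the images of the sources and of the sinks, respectively. In particular $|A|=|B|$.

*The filter.* After these translations, Theorem 4.3 provides a scalar convolution kernel $\mu_{\beta\alpha}$ from source $\alpha$ to sink $\beta$, for all $\alpha,\beta$. The resulting system is injective on finitely supported functions. We may take $\mu_{\beta\alpha}$ to be supported in the difference set of the two pieces.

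The heights in this difference set are within distance less than $\lambda$ of $-D-2\lambda(2n\alpha-\beta)$. These ranges are disjoint for different pairs $(\alpha,\beta)$. Each difference set also projects injectively to $\mathcal C$, since $w\ge4$. Therefore the sum $\mu$ of the images of all the $\mu_{\beta\alpha}$ in $\mathcal C$ acts from source $\alpha$ to sink $\beta$ exactly as $\mu_{\beta\alpha}$ does. So (5) holds.

*Conclusion.* Let $T^*$ be large. Let $K^*$ consist of the sets $\{y\in C_\nu,\ p_\nu<t<T^*+r_\nu+g(y)\}$ for $C_\nu\subset R$, together with the small parts raised by $T^*$. This polytope projects bijectively onto $\Omega_0\cap(\Omega_1+(T^*,0))$, so it is exact by Theorem 3.5. It is a column over $\Delta_N$ of the form required in Corollary 3.4, and that corollary finishes the proof. ∎

**Theorem 5.2** *Every polytope in $\mathbb R^d$ is exact.*

*Proof.* We use induction on $d$, starting from Example 3.2. Cutting along hyperplanes reduces the statement to convex polytopes. A convex polytope is triangulated by the domains of linearity of a convex piecewise affine function: lift its vertices to generic heights and take the lower hull. By Theorem 3.1 and affine invariance it is therefore enough to treat one simplex.

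In the space $\{\lambda\in\mathbb R^{d+1}:\lambda_0+\dots+\lambda_d=0\}$ we take the simplex
$$\lambda_j\le\lambda_{j-1}+1,\qquad j\in\mathbb Z/(d+1)\mathbb Z.$$
Apply Theorem 3.1 with $\ell_j=-\lambda_j$. The $d+1$ parts are equivalent under cyclic permutations, so we consider the part where $\lambda_0$ is smallest. With $y_j=\lambda_j-\lambda_0$ for $1\le j\le q$ and $t=\lambda_d-\lambda_0$, it is
$$0\le y_1\le1,\qquad0\le y_j\le1+y_{j-1}\quad(2\le j\le q),\qquad0\le t\le1+y_q.$$

Dilate this column by a large integer $J$. Its base becomes a union of alcoves. Cutting along vertical hyperplanes, we obtain translates of columns
$$\{y\in\sigma,\ 0<t<T+y_q\},$$
where $\sigma$ is one of the $q!$ shapes and $T\ge J$. For large $J$ all of these are exact, by Proposition 5.1 and the induction hypothesis. Theorem 3.1 completes the induction. ∎

Theorem 1.1 follows from Theorems 5.2 and 2.4 and Proposition 2.5.

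## 6 An example and concluding remarks

**Example 6.1** Let $K$ be the triangle with vertices $(0,0)$, $(3,0)$ and $(0,3)$. The subdivision in Theorem 5.2 joins $(1,1)$ to $(1,0)$, $(2,1)$ and $(0,2)$. It produces three trapezoids, each of which is cut into thin strips parallel to its bases. Since $q=1$, no small parts occur in Proposition 5.1. The result is a finite union of shifted lattices of density exactly $9/2$ which determines every $f\in PW_K$.

No periodic union of shifted lattices does this. If $k$ cosets of a lattice $H$ determine $PW_K$, then (1) forces $\sum_{\eta\in H^\perp}1_K(\xi+\eta)\le k$ a.e. At density $|K|$ equality must hold. A convex polytope which covers space with constant multiplicity by translations is centrally symmetric [8], and the triangle is not. Different lattices are thus necessary here.

**Remark 6.2** Part (b) of Theorem 1.1 gives a weak form of stability. An error of $\ell_2$-norm $\epsilon$ in the samples changes $f_n$ by $O(n\epsilon)$. If $\|\hat f\|_\infty\le1$ and Algorithm 2.3 is stopped at $n\approx\epsilon^{-1/2}$, the squared error averaged over the shifts is $O(1/\log(1/\epsilon))$. We have not estimated the number of lattices, and the construction is not intended as a numerical method.

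**Remark 6.3** We do not know whether the theorem holds for a disk. The proof uses flat faces to cut $K$ into columns, and to obtain the pairs of identical pieces which control the signs in Lemma 4.2.
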